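\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Local Practical Synchronization in Kuramoto Networks with Uniform Inertia: The Critical Fraction of Input Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phases of an oscillator network can be held within safe limits by pinning some nodes, called inputs, to a reference. For identical first-order Kuramoto oscillators that start near the reference, one input is enough. Clark, Alomair, Bushnell, and Poovendran proposed extending their input selection framework to second-order dynamics. In this paper, we determine the worst-case cost of any such extension. We consider connected undirected networks of $n$ nodes with unit damping and a common inertia, in which inertia times weighted degree is at most $\mu>1/2$. The critical fraction of inputs is $p^{\ast}=1-\sqrt{4\mu-1}/(2\mu)$. If $p>p^{\ast}$, every such network has a set of at most $\max\{1,pn\}$ inputs under which small deviations from the reference grow by at most a constant factor, provided that the pinned equilibrium is equally close to the reference. The constants depend only on $\mu$ and $p$. If $p<p^{\ast}$, some fixed phase bound is violated from arbitrarily small initial deviations, under every choice of $pn$ inputs, on random regular networks of sufficiently large degree and size. For any prescribed phase bound, a positive fraction of inputs is necessary in the same sense.
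\end{abstract}

\section{Introduction}
\label{sec:intro}
A power grid must return to synchrony after a disturbance, and its phase angles must stay within operating limits while it does so. Clark, Alomair, Bushnell, and Poovendran \cite{clark} combined these two requirements in their notion of practical synchronization. They pin a set of input nodes to a reference, and ask that every trajectory starting in one box of phases remain in a second box and converge. For the first-order Kuramoto model, they gave threshold conditions that certify an input set, and submodular algorithms for choosing a small one.

Generators have inertia, and \cite{clark} closes by proposing a generalization to second-order dynamics. Inertia does not change the equilibria of an undirected network, and it preserves the stability of those near the reference. One might therefore hope that a small input set still suffices, once the initial box is shrunk by a constant factor.

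In this paper, we show that this fails, and we find how many inputs are needed. Assume unit damping and a common inertia, and let $\mu>1/2$ bound the product of the inertia and the weighted degree of each node. Define
\begin{equation}
\label{eq:pstar}
p^{\ast}(\mu)=1-\frac{\sqrt{4\mu-1}}{2\mu}.
\end{equation}
This fraction is about $13\%$ at $\mu=1$, $56\%$ at $\mu=5$, and $90\%$ at $\mu=100$. We make the following contributions.
\begin{itemize}
\item We prove a lower bound that applies to every selection method. For $p<p^{\ast}(\mu)$ there is a safe box such that, however small the initial box, every set of $pn$ inputs fails on random regular networks of sufficiently large degree and size. For any prescribed safe box, such as $[-\pi/4,\pi/4]^n$, the same holds for some $p>0$. Without inertia these networks need one input.
\item We prove a matching upper bound for all connected undirected networks with positive weights. For $p>p^{\ast}(\mu)$, at most $\max\{1,pn\}$ inputs keep the phases within a constant multiple of any sufficiently small initial box that contains the pinned equilibrium. The constants do not depend on the size, topology, or weights.
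\item We obtain the upper bound from a new sufficient condition, which concerns the number of distinct nodes that a random walk visits before it meets an input. This condition is a supermodular constraint, as in \cite{clark}.
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:sufficient} derives the sufficient condition, and Section \ref{sec:selection} selects inputs that meet it. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
The closest work is \cite{clark}, from which we take the pinning model and the synchronization requirement. Submodular input selection was extended to signed and directed networks in \cite{sahabandu}. A critical fraction of periodically forced oscillators was studied in \cite{moreira}. These works treat first-order dynamics. Pinning control of swing equations was used against cascading failures in \cite{frasca}, on particular test networks.

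The Kuramoto model with small inertia has been analyzed by singular perturbation \cite{dorfler} and, for all-to-all coupling, from generic initial states \cite{cho}. Overdamped cooperative networks preserve a partial order \cite{baesens}; in our notation this is the range $\mu\le1/4$. These results do not address input selection at large inertia.

The value $\mu=1/2$ is classical. It marks the onset of a resonance peak in a damped oscillator, and $1/(1-p^{\ast}(\mu))$ is the textbook height of that peak. The same value appears in the instability of car-following models on a directed ring \cite{bando} and in a small-signal test for lossy power networks \cite{gholami}. Our lower bound reproduces a ring instability of this kind inside an undirected network, after the inputs have been chosen. We are not aware of earlier work that identifies the critical fraction of inputs.

The upper bound uses the expansion of a resolvent over self-avoiding paths, which is familiar from localization theory \cite{anderson}, and its interpretation through loop-erased random walk \cite{lawler}. It also uses the random walk description of electrical current \cite{doyle}. The step that yields the exact constant is Lemma \ref{lem:peak}, which compares each factor of the expansion with its static value.

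\section{Model and Preliminaries}
\label{sec:model}
This section defines the dynamics and the synchronization requirement, states the main theorem, and lists the known results that we use.

\subsection{System Model}
Let $G=(V,E)$ be a connected undirected graph on $n\geq2$ nodes, with neighbor sets $N(v)$ and couplings $K_{uv}=K_{vu}>0$ on the edges. Write $\Delta_v=\sum_{u\in N(v)}K_{uv}$. The nodes of the input set $A$ satisfy $\theta_v\equiv0$. The nodes of $F=V\setminus A$ have real-valued phases with dynamics
\begin{equation}
\label{eq:model}
m\ddot\theta_v+\dot\theta_v=\omega_v-\sum_{u\in N(v)}K_{uv}\sin(\theta_v-\theta_u),
\end{equation}
where $m>0$ is the inertia. Setting $m=0$ gives the model of \cite{clark}. We call the network a \emph{$\mu$-network} if $m\Delta_v\le\mu$ for all $v$.

\subsection{Definition of Synchronization and Main Result}
The following definition adapts that of \cite{clark} to second-order dynamics.

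\begin{definition}
The set $A$ \emph{guarantees $(\alpha,\beta)$-practical synchronization} if every solution with $\|\theta(0)\|_\infty\le\alpha$ and $m\|\dot\theta(0)\|_\infty\le\alpha$ satisfies $\|\theta(t)\|_\infty\le\beta$ for all $t\ge0$ and converges to an equilibrium.
\end{definition}

If $m=0$, $\omega=0$, and $\alpha<\pi/4$, any single input guarantees $(\alpha,\alpha)$-practical synchronization. Indeed, the box is positive invariant, and on it the dynamics are the gradient flow of a strictly convex function. With inertia we have the following result.

\begin{theorem}
\label{thm:main}
Let $\mu>1/2$, and let $p^{\ast}(\mu)$ be given by (\ref{eq:pstar}).

(a) For each $p>p^{\ast}(\mu)$ there are $C,\alpha_0>0$, depending only on $\mu$ and $p$, such that every $\mu$-network has an input set $A$ with $|A|\le\max\{1,pn\}$ and the following property. If $0<\alpha\le\alpha_0$ and $\omega$ is any frequency vector for which (\ref{eq:model}) has an equilibrium $\theta^{\ast}$ with $\|\theta^{\ast}\|_\infty\le\alpha$, then $A$ guarantees $(\alpha,C\alpha)$-practical synchronization, with limit $\theta^{\ast}$.

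(b) For each $p\in(0,p^{\ast}(\mu))$ there is $\beta>0$ with the following property. Let $\alpha>0$, and let $d$ be sufficiently large in terms of $\mu,p,\beta,\alpha$. Let $G$ be a uniformly random $d$-regular graph, with $K_{uv}=\mu/(md)$ and $\omega=0$. With probability tending to one as $n\to\infty$, for every $A$ with $|A|\le pn$ there is a solution that starts at rest in $[-\alpha,\alpha]^n$ and leaves $[-\beta,\beta]^n$.

(c) For each $\beta>0$ there is $p>0$ for which the property in (b) holds.
\end{theorem}

The equilibrium required in (a) exists when $\omega=0$, so (a) and (b) match. It also exists whenever the first-order network achieves $\alpha$-practical node synchronization in the sense of \cite{clark}.

\subsection{Preliminary Results}
\label{subsec:prelim}
Measuring time in units of $m$ replaces $(m,K,\omega)$ by $(1,mK,m\omega)$. We therefore assume from now on that $m=1$ and $\Delta_v\le\mu$, where $\mu>1/2$.

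Define $\rho(b)=1$ for $0<b\le1/2$ and $\rho(b)=\sqrt{4b-1}/(2b)$ for $b\ge1/2$, so that $p^{\ast}=1-\rho$. The function $\rho(b)$ is nonincreasing and $b\rho(b)$ is increasing. Since $|b-\xi^2+i\xi|^2=b^2+(1-2b)\xi^2+\xi^4$,
\begin{equation}
\label{eq:peak}
\min_{\xi\in\mathbb R}|b-\xi^2+i\xi|=b\rho(b).
\end{equation}

Let $g_b(t)$, $t\geq0$, have Laplace transform $1/(s^2+s+b)$, and let $k_b=bg_b$. For $b\le1/4$, $g_b$ is the convolution of two decaying exponentials, one of rate at least $1/2$, and $k_b$ is a probability density. For $b\ge1/4$, $|g_b(t)|\le te^{-t/2}$. Hence
\begin{equation}
\label{eq:scalar}
\sup_t|g_b(t)|\le2,\qquad \|k_b\|_1\le8\mu\qquad(0<b\le2\mu).
\end{equation}

The lower bound uses three known results.
\begin{itemize}
\item[(K1)] Let $0$ be a hyperbolic equilibrium of a smooth flow, with unstable manifold $W^u$. If $D$ is a disc about $0$ in a linear complement of the stable subspace, then the forward images of $D$ accumulate at every point of $W^u$ (the inclination lemma). Hyperbolicity persists under small smooth perturbations, and compact parts of $W^u$ vary continuously \cite{katok,palis}.
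\item[(K2)] Suppose that all adjacency eigenvalues of a $d$-regular graph, other than the first, have modulus at most $\Lambda$. Then disjoint node sets $X,Y$ are joined by at least $d|X||Y|/n-\Lambda\sqrt{|X||Y|}$ edges \cite{hoory}.
\item[(K3)] Fix $d\ge3$ and $\ell$. With probability tending to one, a random $d$-regular graph is connected and satisfies the hypothesis of (K2) with $\Lambda=2\sqrt{d-1}+1$ \cite{friedman}, and all but $o(n)$ of its balls of radius $\ell$ induce trees \cite{wormald}.
\end{itemize}

\section{Sufficient Condition for Practical Synchronization}
\label{sec:sufficient}
We first state the condition. We then bound the resonance at one node, extend the bound along paths, and finally treat the nonlinear terms.

\subsection{Statement of the Condition}
Consider the random walk that moves from $v$ to $u\in N(v)$ with probability $K_{uv}/\Delta_v$. Let $R_A$ be the number of \emph{distinct} nodes that it visits before it first reaches $A$. Thus $R_A=0$ if the walk starts in $A$, and $R_\emptyset=n$. For $\lambda>1$, define
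\[
\Phi_v(A)=\mathbf E_v\,\lambda^{R_A},
\]
where $v$ is the starting node.

\begin{theorem}
\label{thm:sufficient}
Let $\lambda>1/\rho(\mu)$ and $B\ge1$. There are $C,\alpha_0>0$, depending only on $\mu,\lambda,B$, such that in every $\mu$-network, every nonempty set $A$ satisfying
\begin{equation}
\label{eq:condition}
\Phi_v(A)\le B\quad\mbox{for all } v\in V
\end{equation}
has the synchronization property in Theorem \ref{thm:main}(a).
\end{theorem}

\subsection{Resonance at a Single Node}
Let $L$ be the weighted Laplacian. For a nonempty proper subset $U\subset V$, the principal submatrix $L_U$ has its eigenvalues in $(0,2\mu]$. Define $\Gamma^U(z)=(L_U+zI)^{-1}$. Relative to its static response, no node resonates more strongly than a single oscillator of stiffness $\mu$.

\begin{lemma}
\label{lem:peak}
For all $v\in U$ and $\xi\in\mathbb R$,
\[
|\Gamma^U_{vv}(i\xi-\xi^2)|\le\Gamma^U_{vv}(0)/\rho(\mu).
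\]
\end{lemma}

\begin{IEEEproof}
Put $z=i\xi-\xi^2$. We may assume $\Gamma^U_{vv}(z)\ne0$. The vector $x=\Gamma^U(z)e_v/\Gamma^U_{vv}(z)$ has $x_v=1$, and
\[
1/\Gamma^U_{vv}(z)=x^{\ast}(L_U+zI)x=\mathcal E+\kappa z,
\]
where $\mathcal E=x^{\ast}L_Ux$ and $\kappa=\|x\|_2^2\ge1$. Since $L_U$ is positive definite,
\[
c\triangleq1/\Gamma^U_{vv}(0)=\min\{y^{\ast}L_Uy:y_v=1\}.
\]
Taking $y=x$ and $y=e_v$ gives $c\le\mathcal E$ and $c\le\mu$. By (\ref{eq:peak}) and the monotonicity of $b\rho(b)$ and $\rho(b)$,
\[
|\mathcal E+\kappa z|\ge\mathcal E\rho(\mathcal E/\kappa)\ge c\rho(c/\kappa)\ge c\rho(\mu),
\]
as required.
\end{IEEEproof}

A \emph{node kernel} is a function of $t\ge0$ whose Laplace transform is $\Gamma^U_{vv}(s^2+s)/\Gamma^U_{vv}(0)$ for some $U$ and $v\in U$. By the spectral theorem, it is a convex combination of functions $k_b$ with $0<b\le2\mu$. The next lemma carries Lemma \ref{lem:peak} over to the time domain.

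\begin{lemma}
\label{lem:conv}
If $\lambda>1/\rho(\mu)$, there is $C_0=C_0(\mu,\lambda)\ge1$ such that any convolution of $\ell\geq1$ node kernels has $L^1$ norm at most $C_0\lambda^\ell$.
\end{lemma}

\begin{IEEEproof}
For a finite measure $f$ with transform $\hat f(\xi)=\int e^{-i\xi t}f(dt)$, let $\|\hat f\|_W$ be the total variation of $f$. This norm is submultiplicative. The Cauchy--Schwarz inequality with weight $a^2+t^2$, optimized over $a$, and Plancherel's theorem give the Carlson--Beurling inequality
\begin{equation}
\label{eq:carlson}
\|\hat f\|_W^2\le\|\hat f\|_2\,\|\hat f'\|_2\qquad(\hat f\in H^1(\mathbb R)).
\end{equation}
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $\chi_\delta(\xi)=\chi(\xi/\delta)$. Let $\Pi$ be the product of the transforms of the $\ell$ kernels.

We first treat low frequencies. For $b\in[1/4,2\mu]$, the function $\hat k_b(\xi)=b/(b-\xi^2+i\xi)$ equals $1$ at $\xi=0$ and has a uniformly bounded derivative. Thus $(\hat k_b-1)\chi_{2\delta}$ is $O(\delta)$, has derivative $O(1)$, and is supported on an interval of length $8\delta$. By (\ref{eq:carlson}) its norm is $O(\delta)$. Fix $\delta=\delta(\mu,\lambda)$ so that this norm is at most $\lambda-1$. Then $\hat k_b$ agrees on $[-2\delta,2\delta]$ with a function of norm at most $\lambda$. The same holds for $b\le1/4$, where $\|\hat k_b\|_W=1$, and hence for every node kernel. Therefore
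\[
\|\chi_\delta\Pi\|_W\le\|\chi\|_W\lambda^\ell .
\]

For $|\xi|\ge\delta$, both $\hat k_b$ and $\hat k_b'$ are $O(1/(1+\xi^2))$, uniformly in $b\in(0,2\mu]$. In $\Pi$, and in each of the $\ell$ terms of $\Pi'$, we use this estimate for one factor and Lemma \ref{lem:peak} for the others. This gives
\[
|\Pi(\xi)|+|\Pi'(\xi)|=O\!\left(\frac{\ell\rho(\mu)^{-\ell}}{1+\xi^2}\right)\qquad(|\xi|\geq\delta).
\]
By (\ref{eq:carlson}), $\|(1-\chi_\delta)\Pi\|_W=O(\ell\rho(\mu)^{-\ell})=O(\lambda^\ell)$. Adding the two bounds proves the lemma.
\end{IEEEproof}

\subsection{Propagation Along Paths}
In the rest of this section, $A$ satisfies the hypotheses of Theorem \ref{thm:sufficient}, and we may assume $F\neq\emptyset$.

\begin{lemma}
\label{lem:paths}
For $u,v\in F$ we have $\Gamma^F_{vu}(z)=H_{vu}(z)\Gamma^F_{uu}(z)$, where $H_{vu}(s^2+s)$ is the Laplace transform of a measure $h_{vu}$ on $[0,\infty)$. The total variations of these measures satisfy
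\[
\sum_{u\in F}\|h_{vu}\|\le\frac{C_0B}{\lambda-1}.
\]
\end{lemma}

\begin{IEEEproof}
For $u=v$, take $H_{vv}=1$. Now let $u\ne v$ and $z\ge0$. The Neumann series expresses each entry of $\Gamma^U(z)$ as a sum over the walks $(w_0,\ldots,w_k)$ in $U$ with the given endpoints, with weights
\begin{equation}
\label{eq:weight}
\frac1{\Delta_{w_k}+z}\prod_{i<k}\frac{K_{w_iw_{i+1}}}{\Delta_{w_i}+z}.
\end{equation}
The series converges because the random walk leaves $U$ almost surely.

Cut a walk from $v$ to $u$ in $F$ at its first visit to $u$. The second parts sum to $\Gamma^F_{uu}(z)$. In the first part, let $\gamma_0=v$, and let $\gamma_{i+1}$ be the node that follows the last visit to $\gamma_i$. This defines a simple path $\gamma=(\gamma_0,\ldots,\gamma_\ell)$ ending at $u$, called the loop erasure. The first part consists, for $i=0,\ldots,\ell-1$, of an arbitrary closed walk at $\gamma_i$ in $U_i=F\setminus\{u,\gamma_0,\ldots,\gamma_{i-1}\}$, followed by a step to $\gamma_{i+1}$. The factorization therefore holds with
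\[
H_{vu}(z)=\sum_\gamma\prod_{i<\ell}K_{\gamma_i\gamma_{i+1}}\Gamma^{U_i}_{\gamma_i\gamma_i}(z).
\]
Both sides of the factorization are rational, so it extends to complex $z$.

At $z=0$, the term of $\gamma$ is the probability $P(\gamma)$ that the random walk from $v$ reaches $u$ before $A$, with loop erasure $\gamma$ at that time. Hence $h_{vu}$ is the sum over $\gamma$ of $P(\gamma)$ times a convolution of $\ell$ node kernels. If the walk visits $j$ distinct nodes before $u$, then $\ell\le j$. As $u$ ranges over the nodes visited before $A$, $j$ takes each of the values $0,\ldots,R_A-1$ once. By Lemma \ref{lem:conv},
\[
\sum_{u\in F}\|h_{vu}\|\le C_0\,\mathbf E_v\sum_{j<R_A}\lambda^j\le\frac{C_0\Phi_v(A)}{\lambda-1},
\]
and (\ref{eq:condition}) completes the proof.
\end{IEEEproof}

Lemma \ref{lem:paths} gives a bound on the linearized network that is independent of its size.

\begin{proposition}
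\label{prop:linear}
There is $C_1=C_1(\mu,\lambda,B)\ge1$ such that, for continuous $y$, every solution of $\ddot x+\dot x+L_Fx=L_Fy$ satisfies
\[
\|x(t)\|_\infty\le C_1\Big(\|x(0)\|_\infty+\|\dot x(0)\|_\infty+\sup_{[0,t]}\|y\|_\infty\Big).
\]
\end{proposition}

\begin{IEEEproof}
Let $\mathbf g(t)$ be the matrix with Laplace transform $\Gamma^F(s^2+s)$, and let $\mathbf k=L_F\mathbf g$. Then
\[
x=x(0)+\mathbf g\,\dot x(0)+\mathbf k\ast(y-x(0)).
\]
By the spectral theorem and (\ref{eq:scalar}), $|\mathbf g_{uu}(t)|\le2$ and $\|\mathbf k_{uu}\|_1\le8\mu$. Lemma \ref{lem:paths} gives $\mathbf g_{vu}=h_{vu}\ast\mathbf g_{uu}$, so $|\mathbf g_{vu}(t)|\le2\|h_{vu}\|$. For $u\ne v$, the identity $L_F\Gamma^F=I-z\Gamma^F$ gives
\[
(L_F\Gamma^F)_{vu}=-H_{vu}\,z\Gamma^F_{uu}=H_{vu}\big((L_F\Gamma^F)_{uu}-1\big).
\]
Thus $\|\mathbf k_{vu}\|_1\le(1+8\mu)\|h_{vu}\|$. Summing over $u$ with Lemma \ref{lem:paths} proves the claim.
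\end{IEEEproof}

\subsection{The Nonlinear Dynamics}
Weak couplings can make $L_F^{-1}$ arbitrarily large. The nonlinear terms, however, are flows along edges, and for these the following bound holds.

\begin{lemma}
\label{lem:flow}
Suppose that $J_{ab}=-J_{ba}$ and $|J_{ab}|\le\epsilon K_{ab}$ on every edge. Let $f_a=\sum_{b\in N(a)}J_{ab}$ for $a\in F$. Then $|(L_F^{-1}f)_v|\le\epsilon\,\mathbf E_vR_A$ for all $v\in F$.
\end{lemma}

\begin{IEEEproof}
Let $y=L_F^{-1}e_v$, extended by zero to $A$. Then
\[
(L_F^{-1}f)_v=\sum_{a\in F}y_af_a=\sum_{\{a,b\}\in E}(y_a-y_b)J_{ab}.
\]
Run the random walk from $v$ until it reaches $A$. By (\ref{eq:weight}), $K_{ab}y_a$ is its expected number of steps from $a$ to $b$. Hence $K_{ab}(y_a-y_b)$ is the expected net number of crossings from $a$ to $b$.

Decompose this walk into its loop erasure and closed walks, as in Lemma \ref{lem:paths}. Reversing all the closed walks is an involution that preserves probability, since $K$ is symmetric. They therefore contribute nothing to the expected net crossings. The loop erasure has at most $R_A$ edges, so $\sum_{\{a,b\}\in E}K_{ab}|y_a-y_b|\le\mathbf E_vR_A$, and the claim follows.
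\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sufficient}]
On $F$, write (\ref{eq:model}) as $\ddot\theta+\dot\theta+L_F\theta=\omega+f(\theta)$, where
\[
f_v(\theta)=\sum_{u\in N(v)}K_{uv}\big(\theta_v-\theta_u-\sin(\theta_v-\theta_u)\big).
\]
Jensen's inequality gives $\mathbf E_vR_A\le\bar R\triangleq\ln B/\ln\lambda$. Since $|x-\sin x|\le|x|^3/6$, Lemma \ref{lem:flow} yields $\|L_F^{-1}f(\theta)\|_\infty\le2\bar R\|\theta\|_\infty^3$. The equilibrium equation gives $L_F^{-1}\omega=\theta^{\ast}-L_F^{-1}f(\theta^{\ast})$. By Proposition \ref{prop:linear}, the function $X(t)=\sup_{[0,t]}\|\theta\|_\infty$ satisfies
\[
X(t)\le C_1\big(3\alpha+2\bar R\alpha^3+2\bar RX(t)^3\big).
\]
Set $C=5C_1$, and choose $\alpha_0$ so that $4\bar RC^3\alpha_0^2\le1$ and $C\alpha_0<\pi/4$. Then $X(t)\le C\alpha$ implies $X(t)\le4C_1\alpha<C\alpha$. As $X$ is continuous and $X(0)\le\alpha$, we obtain $X(t)<C\alpha$ for all $t$.

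It remains to prove convergence. Let
\[
\mathcal V(\theta)=-\sum_{v\in F}\omega_v\theta_v-\sum_{\{u,v\}\in E}K_{uv}\cos(\theta_v-\theta_u).
\]
The energy $\frac12\|\dot\theta\|_2^2+\mathcal V(\theta)$ has derivative $-\|\dot\theta\|_2^2$, and $(\theta,\dot\theta)$ is bounded. By LaSalle's principle, $\dot\theta\to0$ and $\theta$ approaches the critical points of $\mathcal V$ in $[-C\alpha,C\alpha]^F$. On this box all the cosines are positive, so $\mathcal V$ is strictly convex and $\theta^{\ast}$ is its only critical point.
\end{IEEEproof}

\section{Selecting the Input Nodes}
\label{sec:selection}
We now show that any fraction of inputs above $p^{\ast}(\mu)$ can meet (\ref{eq:condition}). We then relate the condition to the framework of \cite{clark}.

\subsection{Attaining the Critical Fraction}
The selection has two stages. Nodes are first pinned independently at random, and every node that violates (\ref{eq:condition}) is then pinned as well.

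\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
We may assume $p<1$. Choose $q$ and $\lambda$ with $1-p<q<1/\lambda<\rho(\mu)$, and set
\[
B=\frac1{(1-\lambda q)(p+q-1)}.
\]
Let $A_0$ contain each node independently with probability $1-q$. For a fixed sample path of the walk and $k\leq n$, the first $k$ distinct nodes avoid $A_0$ with probability $q^k$. The mean of $\Phi_v(A_0)$ is therefore at most $\sum_{k\ge0}(\lambda q)^k=1/(1-\lambda q)$.

Let $A=A_0\cup\{v:\Phi_v(A_0)>B\}$. By Markov's inequality, the mean of $|A|$ is at most $(1-q)n+(p+q-1)n=pn$. Fix an outcome with $|A|\le pn$, and add one node if $A$ is empty. Each $\Phi_v$ is nonincreasing in the input set, and $\Phi_v(A)=1$ for $v\in A$. Hence (\ref{eq:condition}) holds, and Theorem \ref{thm:sufficient} applies.
\end{IEEEproof}

\subsection{Supermodular and Threshold Forms}
Condition (\ref{eq:condition}) is equivalent to $\Psi(A)=0$, where $\Psi(A)=\sum_v\max\{\Phi_v(A)-B,0\}$. The sample path argument that \cite{clark} uses for absorption probabilities also applies here.

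\begin{proposition}
The function $\Psi$ is nonincreasing and supermodular.
\end{proposition}

\begin{IEEEproof}
Fix a sample path, and let $j(a)$ be the number of distinct nodes visited before $a$. Adding $a$ to $A$ lowers $\lambda^{R_A}$ by $\max\{\lambda^{R_A}-\lambda^{j(a)},0\}$. This amount is nonnegative and does not increase as $A$ grows. Thus $\lambda^{R_A}$ is nonincreasing and supermodular. The two properties together are preserved by expectations, by composition with a nondecreasing convex function, and by sums.
\end{IEEEproof}

A simpler threshold test is also available. Suppose that each non-input node has at least a fraction $p>p^{\ast}(\mu)$ of its coupling on edges to inputs. Then $\Pr(R_A\ge k)\le(1-p)^{k-1}$, so (\ref{eq:condition}) holds with $1-p<1/\lambda<\rho(\mu)$ and $B=\lambda/(1-\lambda(1-p))$. This test alone does not give Theorem \ref{thm:main}(a). If the nodes form strongly coupled pairs joined by weak edges, it requires an input in every pair, however small $p^{\ast}(\mu)$ is. Counting distinct nodes instead of steps removes this loss.

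\section{Lower Bound on the Number of Inputs}
\label{sec:lower}
In this section we prove parts (b) and (c) of Theorem \ref{thm:main}. In a tree of high degree, a node is driven almost entirely by its children, so the levels behave like a directed chain. We first show that such a chain amplifies small disturbances. We then find a suitable tree among the non-input nodes.

\subsection{Amplification in a Directed Chain}
For $q\in(0,1]$ and an integer $M\geq1$, consider the system
\begin{equation}
\label{eq:chain}
\ddot\psi_j+\dot\psi_j=\mu q\sin(\psi_{j+1}-\psi_j)-\mu(1-q)\sin\psi_j
\end{equation}
on real sequences with $\psi_{j+M}=-\psi_j$ for $j\in\mathbb Z$. Its state space has dimension $2M$.

\begin{definition}
The pair $(q,\beta)$ is an \emph{escape pair} if, for some $M$ and every $\alpha>0$, (\ref{eq:chain}) has a solution with $\|\psi(0)\|_\infty\le\alpha$, $\dot\psi(0)=0$, and $|\psi_0(T)|>\beta$ for some $T>0$.
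\end{definition}

Let $\Omega_M$ be the set of odd multiples of $\pi/M$ in $(-\pi,\pi]$. The linearization at the origin splits into the modes $e^{ij\phi}$, $\phi\in\Omega_M$, with characteristic equations
\begin{equation}
\label{eq:char}
s^2+s+\mu=\mu qe^{i\phi}.
\end{equation}
The two roots sum to $-1$. We label them so that $\re s_-\le-1/2\le\re s_+$.

\begin{lemma}
\label{lem:rest}
If the origin of (\ref{eq:chain}) is hyperbolic and its unstable manifold contains a point with $\|\psi\|_\infty>\beta$, then $(q,\beta)$ is an escape pair.
\end{lemma}

\begin{IEEEproof}
In each mode, the stable eigenvector $(1,s_-)$ and the vector $(1,0)$ span $\mathbb C^2$. Hence the subspace $\{\dot\psi=0\}$ contains a complement of the stable subspace. Apply (K1) to an arbitrarily small disc in this complement, and shift the index $j$ so that the large coordinate is $\psi_0$.
\end{IEEEproof}

\begin{proposition}
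\label{prop:small}
For each $q_0\in(\rho(\mu),1)$ there is an escape pair $(q,\beta)$ with $q<q_0$ and $\beta>0$.
\end{proposition}

\begin{IEEEproof}
Fix $q_1\in(\rho(\mu),q_0)$. By (\ref{eq:peak}), the polynomial $(s^2+s+\mu)/\mu$ has modulus $\rho(\mu)$ at a point of the imaginary axis. Moving to the right, we reach a point with $\re s>0$ at which its modulus is $q_1$. The image of the open right half-plane is open. It therefore contains $qe^{i\phi}$ for some $M$, some $\phi\in\Omega_M$, and all $q$ near $q_1$. For these $q$ the linearization has an eigenvalue with positive real part.

An imaginary root of (\ref{eq:char}) requires $1-\mu q^2\sin^2\phi=q\cos\phi$, which excludes at most two values of $q$ for each mode. We can thus choose $q<q_0$ so that the origin is hyperbolic with a nontrivial unstable manifold. This manifold has a point with $\psi\ne0$, and Lemma \ref{lem:rest} applies.
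\end{IEEEproof}

To cross a prescribed bound we use long waves. Their phases can be large while the differences between neighbors stay small.

\begin{proposition}
\label{prop:large}
For each $\beta>0$ there is an escape pair $(q,\beta)$ with $q<1$.
\end{proposition}

\begin{IEEEproof}
By the persistence statement in (K1), it suffices to verify the hypothesis of Lemma \ref{lem:rest} at $q=1$. Constants in this proof depend only on $\mu$. The change of variables $x_j=\psi_{j+1}-\psi_j$ is invertible on antiperiodic sequences. Write $x_j=\sum_{\phi\in\Omega_M}[x]_\phi e^{ij\phi}$ and $\zeta=\mu(e^{i\phi}-1)$. Then (\ref{eq:chain}) becomes
\begin{equation}
\label{eq:modes}
\Big(\frac d{dt}-s_-\Big)\Big(\frac d{dt}-s_+\Big)[x]_\phi=\zeta\,[\sin x-x]_\phi .
\end{equation}

We first bound $\sigma=\re s_+$ away from zero. With $\tau=\operatorname{Im}s_+$, equation (\ref{eq:char}) reads $\tau^2=\sigma^2+\sigma+\mu(1-\cos\phi)$ and $\tau(2\sigma+1)=\mu\sin\phi$. Define $\phi_c\in(0,\pi)$ by $\cos\phi_c=1/\mu-1$. Eliminating $\tau$ gives
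\begin{multline*}
\sigma(\sigma+1)\big((2\sigma+1)^2+4\mu(1-\cos\phi)\big)\\
=\mu^2(1-\cos\phi)(\cos\phi-\cos\phi_c).
\end{multline*}
The factor multiplying $\sigma$ is positive and bounded above. Hence $\sigma$ has the sign of $\phi_c-|\phi|$, and $|\sigma|\ge c\,\phi^2\big||\phi|-\phi_c\big|$ for some $c>0$.

By Dirichlet's approximation theorem, there are arbitrarily large $M$ for which $M\phi_c/\pi$ is within $1/2$ of an even integer. Take such an $M$. For $\phi\in\Omega_M$, both $|\phi|$ and $\big||\phi|-\phi_c\big|$ are at least $\pi/(2M)$, and one of them is at least $\phi_c/2$. Since $|\zeta|\le\mu|\phi|$, the origin is hyperbolic and
\begin{equation}
\label{eq:gap}
\frac{|\zeta|}{|\re s_+||\re s_-|}\le C_2M\qquad(\phi\in\Omega_M).
\end{equation}

We next construct a solution on the unstable manifold by the Lyapunov--Perron method. Consider the continuous real antiperiodic functions $x_j(t)$ on $t\le0$ that vanish as $t\to-\infty$, with the norm $\|x\|=\sum_\phi\sup_t|[x]_\phi(t)|$. This norm is submultiplicative on $2M$-periodic sequences, and odd powers preserve antiperiodicity. By the power series of the sine, the map $x\mapsto\sin x-x$ has Lipschitz constant at most $\cosh(2a)-1\le4a^2$ on the ball $\|x\|\le2a\le1$.

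For scalar $f$, let $I_sf(t)=\int_{-\infty}^te^{s(t-t')}f(t')\,dt'$ if $\re s<0$, and $I_sf(t)=-\int_t^0e^{s(t-t')}f(t')\,dt'$ if $\re s>0$. The operator $I_s$ is a right inverse of $d/dt-s$. It preserves decay at $-\infty$ and has norm at most $1/|\re s|$. Let $\mathcal I$ act on mode $\phi$ as $\zeta I_{s_+}I_{s_-}$. Then $\mathcal I$ preserves real functions, and $\|\mathcal I\|\le C_2M$ by (\ref{eq:gap}).

Set $a=(16C_2M)^{-1/2}$, with $M$ so large that $2a\le1$ and $\pi/M<\phi_c$. Let $x^0_j(t)=a\re e^{s_+t+ij\pi/M}$, where $s_+$ is the unstable root of the mode $\pi/M$. Then $\|x^0\|=a$, and
\[
x\mapsto x^0+\mathcal I(\sin x-x)
\]
maps the ball of radius $2a$ into itself with Lipschitz constant $1/4$. Its fixed point $x$ solves (\ref{eq:modes}), and $(x,\dot x)\to0$ as $t\to-\infty$. It therefore lies on the unstable manifold. From $\|x-x^0\|\le\|x\|/4$ we get $\|x-x^0\|\le a/3$, so $|[x]_{\pi/M}(0)|\ge a/2-a/3=a/6$. Consequently
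\[
\|\psi(0)\|_\infty\ge\frac{|[x]_{\pi/M}(0)|}{|e^{i\pi/M}-1|}\ge\frac{aM}{6\pi}=\frac{\sqrt M}{24\pi\sqrt{C_2}},
\]
which exceeds $\beta$ for large $M$.
\end{IEEEproof}

\subsection{Embedding the Chain in an Undirected Network}
Let $G$ be $d$-regular, with $K_{uv}=\mu/d$ and $\omega=0$. Call a set $S\subseteq V$ \emph{$q$-dense} if each of its nodes has at least $qd+1$ neighbors in $S$.

\begin{lemma}
\label{lem:embed}
Let $(q,\beta)$ be an escape pair and let $\alpha>0$. There are $\ell$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose that $S\subseteq F$ is $q$-dense and that the ball of radius $\ell$ in $G$ about some $r\in S$ induces a tree. Then some solution of (\ref{eq:model}) starts at rest in $[-\alpha,\alpha]^n$ and leaves $[-\beta,\beta]^n$.
\end{lemma}

\begin{IEEEproof}
Take $\psi$ and $T$ from the definition of an escape pair. Choose a subtree of $S$ with root $r$ and depth $\ell$, in which every node of depth less than $\ell$ has $k=\lfloor qd\rfloor$ children. Set $\eta_v=\psi_j$ at its nodes of depth $j$, and $\eta_v=0$ at all other nodes. Let $\theta$ solve (\ref{eq:model}) with $\theta(0)=\eta(0)$ and $\dot\theta(0)=0$.

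We claim that $\eta$ satisfies (\ref{eq:model}) up to an error of $3\mu/d$ at each non-input node at distance less than $\ell$ from $r$. At a subtree node of depth $j\ge1$, the right-hand side of (\ref{eq:model}) is $\mu/d$ times
\[
k\sin(\psi_{j+1}-\psi_j)-(d-k-1)\sin\psi_j+\sin(\psi_{j-1}-\psi_j).
\]
The three coefficients are within $1$ of $qd$, $-(1-q)d$, and $0$, respectively, so the claim follows from (\ref{eq:chain}). At the root the coefficients are $k$, $-(d-k)$, and $0$, and the same bound holds. At a node outside the subtree, only its parent can have a nonzero value of $\eta$, so the error is at most $\mu/d$.

Let $e_j(t)$ be the maximum of $|\theta_v(t)-\eta_v(t)|$ over the nodes within distance $j$ of $r$. The impulse response of $d^2/dt^2+d/dt$ is $1-e^{-t}\in[0,1]$. Hence, for $t\le T$ and $j<\ell$,
\[
e_j(t)\le\frac{3\mu T}d+2\mu\int_0^te_{j+1}(t')\,dt'.
\]
Also $e_\ell(t)\le2\mu T$, because the right-hand sides of (\ref{eq:model}) and (\ref{eq:chain}) are bounded by $\mu$. Iterating gives
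\[
e_0(T)\le\frac{3\mu T}de^{2\mu T}+\frac{(2\mu T)^{\ell+1}}{\ell!}.
\]
For large $\ell$ and $d$ this is less than $|\psi_0(T)|-\beta$, and then $|\theta_r(T)|>\beta$.
\end{IEEEproof}

\subsection{Arbitrary Input Sets}
The last lemma shows that, in an expander, a dense set survives wherever the inputs are placed.

\begin{lemma}
\label{lem:core}
Let $\epsilon>0$ and $d>2/\epsilon$. Suppose that $G$ satisfies the hypothesis of (K2) with $\Lambda=\epsilon^{3/2}d$. Then every set $F$ with $|F|\ge(q+3\epsilon)n$ contains a $q$-dense set of at least $2\epsilon n$ nodes.
\end{lemma}

\begin{IEEEproof}
Starting from $F$, repeatedly delete a node that has fewer than $qd+1$ remaining neighbors. Suppose that this continues for $\lceil\epsilon n\rceil$ steps. Let $X$ be the set deleted in those steps, and let $Y=F\setminus X$. Fewer than $(qd+1)|X|$ edges join $X$ to $Y$. On the other hand, $|Y|/n\ge q+2\epsilon-1/n$ and $|Y|/|X|\le1/\epsilon$. By (K2), the number of these edges is at least
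\[
d|X|\left(\frac{|Y|}n-\epsilon\right)\ge(qd+\epsilon d-1)|X|>(qd+1)|X|,
\]
a contradiction. The process therefore stops after at most $\epsilon n$ deletions, and the remaining set is $q$-dense.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b) and (c)]
For (b), Proposition \ref{prop:small} with $q_0=1-p$ gives an escape pair $(q,\beta)$ with $q<1-p$. For (c), take the escape pair of Proposition \ref{prop:large} and set $p=(1-q)/2$. In both cases let $\epsilon=(1-p-q)/3>0$. None of these choices depends on $\alpha$.

Given $\alpha$, take $\ell$ and $d_0$ from Lemma \ref{lem:embed}. Let $d\ge d_0$ satisfy $d>2/\epsilon$ and $2\sqrt{d-1}+1\le\epsilon^{3/2}d$. By (K3), with probability tending to one, Lemma \ref{lem:core} applies to $G$ and fewer than $2\epsilon n$ balls of radius $\ell$ fail to induce trees. Fix such a graph and any $A$ with $|A|\le pn$. Then $F$ contains a $q$-dense set of at least $2\epsilon n$ nodes. The ball about one of these nodes induces a tree, and Lemma \ref{lem:embed} gives the required solution.
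\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusion}
We studied input selection for undirected Kuramoto networks with uniform inertia and damping, near the reference phase. For $\mu>1/2$, the critical fraction of inputs for a size-independent guarantee is $1-\sqrt{4\mu-1}/(2\mu)$. Below this fraction, no selection method can give such a guarantee on all networks, even for identical oscillators with identical couplings. Above it, every network has an input set that meets a supermodular sufficient condition.

Several questions remain open. We have not settled the case $p=p^{\ast}(\mu)$. For identical oscillators and a prescribed bound such as $\beta=\pi/4$, our results place the worst-case fraction in $(0,p^{\ast}(\mu)]$ as $\alpha\to0$, and identify it only in the further limit $\beta\to0$. The degree in our lower bound depends on $\alpha$, and the critical fraction at a fixed degree is unknown. We have also not given an efficient method for evaluating $\Psi$, which a greedy selection algorithm would need. Finally, the time-domain estimates use a common inertia, and unequal inertias would require a further argument.

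\end{document}
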